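\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Ha}{\mathcal{H}_\alpha}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ep}{\epsilon}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title[Slicing inequalities for Pickands constants]{Extremes of Gaussian random fields with maximum variance attained over surfaces: slicing inequalities for Pickands constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Consider a centered Gaussian field on a compact subset of $\R^n$ whose variance is maximal on a $k$-dimensional surface, near which the correlation satisfies $1-r(s,t)\sim\sum_i|s_i-t_i|^\alpha$, $\alpha\in(0,2)$. For planar curves and rapidly decaying variance, Liu showed that the tail of the supremum is governed by the Pickands constant $\Ha$ times the $\ell^\alpha$ length of the curve. We show that the corresponding $\ell^\alpha$ area formula fails for hyperplanes, by a factor of order $n^{1/\alpha-1/2}$. Instead, the constant is $\Ha^k$ times the Euclidean area, up to factors depending only on $\alpha$ and $n-k$. For $\alpha=1$ we prove the sharp lower bound: the constant is at least the Euclidean area, and coordinate subspaces are the only extremal directions. We apply this to sums of $n$ independent fractional Brownian motions.

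\section{Introduction}

Let $X(t)$, $t\in E\subset\R^n$, be a centered Gaussian field with continuous paths on a compact set. Suppose that its standard deviation $\sigma$ attains its maximum $1$ on a set $\LL$. The asymptotics of
$$\pi(u)=\pk{\sup_{t\in E}X(t)>u},\qquad u\to\infty,$$
are classical when $\LL$ is a point or the whole of $E$, see \cite{Pic,Pit96}. Segments were treated in \cite{DHJ}, and smooth planar curves by Liu \cite{Liu}.

To describe one of Liu's results, suppose that near $\LL$ the correlation satisfies
\begin{equation}\label{cor}
1-r(s,t)\sim\sum_{i=1}^n|s_i-t_i|^\alpha .
\end{equation}
Let $n=2$, let $\LL$ be the graph of a $C^1$ function $f$ with $\inf|f'|>0$, and let $1-\sigma(t)$ be of larger order than $\operatorname{dist}(t,\LL)^\alpha$ near $\LL$. Under a regular variation assumption on $\sigma$, Theorem 3.2 of \cite{Liu} gives
\begin{equation}\label{liu}
\pi(u)\sim\Ha\int(1+|f'(t)|^\alpha)^{1/\alpha}dt\;u^{2/\alpha}\Psi(u),
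\end{equation}
where $\Psi$ is the standard normal tail. Thus the curve enters only through its $\ell^\alpha$ length, and no new constant appears.

We ask how much of \eqref{liu} survives when $\LL$ is a $k$-dimensional surface in $\R^n$. The form of the asymptotics on surfaces is known, see \cite{MP,CL,BDL,Pit21} and the survey \cite{DHR}. In our setting the constant is $\Ha^k\int_\LL R_\alpha(T_t\LL)\,dt$, where $R_\alpha(V)$ is a normalized Pickands constant attached to the tangent space $V$. Such constants are defined by a limit and in general have no known closed form. The scan statistic for cubes in \cite{Kab} gives an example. The only earlier estimates that we know of are of Slepian type, and they deteriorate with $n$ even for hyperplanes.

The natural extension of \eqref{liu} is that $R_\alpha(V)$ equals the $\ell^\alpha$ norm of the Pl\"ucker coordinates of $V$. This holds for lines, for coordinate subspaces, and for all $V$ when $\alpha=2$. We show that for every $\alpha<2$ it is false in high dimension, and that
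$$e^{-(n-k)/\alpha}\le R_\alpha(V)\le C_\alpha^{\,n-k}.$$
Our main result concerns the Brownian case $\alpha=1$. There
$$R_1(V)\ge1\quad\text{for all $n$, $k$ and $V$},$$
with equality only for coordinate subspaces, and $R_1(V)\le4$ for every hyperplane.

These bounds parallel the inequalities $1\le \operatorname{vol}_k(V\cap[-\frac12,\frac12]^n)\le2^{(n-k)/2}$ of Vaaler \cite{Vaa} and Ball \cite{Ball}. Our proofs start from the moving maxima representation of Kabluchko, Schlather and de Haan \cite{KSH}, see also \cite{DY}. In the spirit of the clumping heuristic \cite{Ald}, it expresses $R_\alpha(V)$ as the mean size of a projection of a typical excursion. We bound this projection from below by the change of variables in Barthe's proof of the reverse Brascamp--Lieb inequality \cite{Bar}. The new point is to use random monotone maps that transport the Gaussian measure only \emph{on average}. For Brownian motion the best such maps can be evaluated exactly.

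The paper is organized as follows. Section 2 states the inequalities for flat sets, and Section 3 transfers them to surfaces. Section 4 treats sums of fractional Brownian motions. Section 5 contains the proofs, and the Appendix collects auxiliary results.

\section{Maximum variance attained over a flat set}

Let $B_\alpha(t)$, $t\in\R$, be a fractional Brownian motion (fBm) with variance $|t|^\alpha$, and put
$$W(t)=\sqrt2B_\alpha(t)-|t|^\alpha,\qquad \Ha=\lim_{S\to\infty}S^{-1}\E\sup_{t\in[0,S]}e^{W(t)} .$$
Recall that $\mathcal H_1=1$. Let $W_1,\dots,W_n$ be independent copies of $W$. Let $V\subset\R^n$ be a linear subspace of dimension $k\ge1$ and codimension $m=n-k\ge1$, and let $Q\subset V$ be a parallelepiped of unit Euclidean volume. Define
\begin{equation}\label{defR}
R_\alpha(V)=\Ha^{-k}\lim_{S\to\infty}S^{-k}\,\E\sup_{t\in SQ}e^{W_1(t_1)+\dots+W_n(t_n)} .
\end{equation}
By Lemma \ref{rep} below, the limit exists and does not depend on $Q$.

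Take an $n\times k$ matrix whose columns form an orthonormal basis of $V$. For $I\subset\{1,\dots,n\}$ with $|I|=k$, let $d_I$ be the absolute value of its minor with rows $I$, so that $\sum_Id_I^2=1$. The extension of \eqref{liu} described in the Introduction reads
\begin{equation}\label{guess}
R_\alpha(V)=\Big(\sum_Id_I^\alpha\Big)^{1/\alpha}.
\end{equation}
It holds for $k=1$ by self-similarity, and for $\alpha=2$ by rotation invariance.

\medskip
\noindent$\diamond$ \underline{Case 1.} $\alpha=1$.

\begin{theo}\label{Th1}
i) For every subspace $V$ we have $R_1(V)\ge1$. Equality holds if and only if $V$ is spanned by coordinate vectors.\\
ii) If $V$ is a hyperplane with unit normal $b$, then
\begin{equation}\label{four}
R_1(V)\le2\int_0^\infty\Big(1-\prod_{i=1}^n(1-\theta^2b_i^2)_+\Big)\frac{d\theta}{\theta^2}\le4 .
\end{equation}
\end{theo}

\noindent$\diamond$ \underline{Case 2.} $\alpha\in(0,2)$.

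\begin{theo}\label{Th2}
For each $\alpha\in(0,2)$ there is $C_\alpha<\infty$ such that, for all $n$ and all subspaces $V\subset\R^n$ of dimension $k$ and codimension $m$,
$$\exp\Big(-\frac{km}{\alpha n}\Big)\le R_\alpha(V)\le C_\alpha^m .$$
\end{theo}

For $V_n=\{t\in\R^n:t_1+\dots+t_n=0\}$ the right side of \eqref{guess} is $n^{1/\alpha-1/2}$. Integration by parts shows that the middle term of \eqref{four} is then $4\sqrt n\prod_{l=1}^{n-1}\frac{2l}{2l+1}$. For $n=13$ the product equals $4^{12}/\big(25\binom{24}{12}\big)<1/4$. Hence we obtain:

\begin{cor}
For every $\alpha\in(0,2)$, formula \eqref{guess} overestimates $R_\alpha(V_n)$ by a factor of exact order $n^{1/\alpha-1/2}$ as $n\to\infty$. For $\alpha=1$ it fails for $V_n$ whenever $n\ge13$.
\end{cor}

\subsection*{Discussion}
\begin{itemize}
\item[$\diamond$] Removing the processes $W_i$, $i\notin I$, by Jensen's inequality gives the elementary bound $R_\alpha(V)\ge\max_Id_I$. For $V_n$ this is only $n^{-1/2}$.
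\item[$\diamond$] The upper bound must grow exponentially in $m$. For $V=\{t_1=t_2,\dots,t_{2m-1}=t_{2m}\}$ the supremum in \eqref{defR} factorizes, and $R_\alpha(V)=2^{(1/\alpha-1/2)m}$.
\item[$\diamond$] We do not know whether $R_\alpha(V)\ge1$ for $\alpha\notin\{1,2\}$. We do not claim that the numbers $4$ and $13$ are optimal.
\end{itemize}

\section{Maximum variance attained over a surface}

Let $X$, $E$ and $\LL=\{t\in E:\sigma(t)=1\}$ be as in the Introduction, and write $\ell(t)=\operatorname{dist}(t,\LL)$. Let $\alpha\in(0,2)$ and $1\le k<n$. We use the following assumptions.

\medskip
\noindent{\bf S}. $\LL$ is a finite union of images of closed $k$-simplices under $C^1$ embeddings, and the images of their interiors are disjoint.

\noindent{\bf C}. Relation \eqref{cor} holds uniformly for distinct $s,t\in E$ as $|s-t|,\ell(s),\ell(t)\to0$. Moreover, $r(s,t)<1$ for distinct $s,t\in\LL$.

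\noindent{\bf V}. $(1-\sigma(t))/\ell(t)^\alpha\to\infty$ as $\ell(t)\to0$, $t\in E\setminus\LL$.

\medskip
Assumption {\bf V} corresponds to the regime $\gamma_1=\infty$ of \cite{Liu}, and is void if $E=\LL$. Integrals over $\LL$ are taken with respect to $k$-dimensional Euclidean area, and $|\LL|$ is the total area. The next statement is a routine consequence of \cite{CL,MP}; compare \cite{BDL,Pit21}.

\begin{prop}\label{tail}
Under {\bf S}, {\bf C} and {\bf V},
$$\pi(u)\sim\Ha^k\int_\LL R_\alpha(T_t\LL)\,dt\;u^{2k/\alpha}\Psi(u).$$
\end{prop}

Applying this to $X$ and to its restriction to $\LL$, and using Theorems \ref{Th1} and \ref{Th2}, we get the following.

\begin{theo}\label{Th3}
Suppose that {\bf S} and {\bf C} hold.\\
i) If $\alpha=1$, then
$$\liminf_{u\to\infty}\frac{\pi(u)}{u^{2k}\Psi(u)}\ge|\LL| .$$
If {\bf V} also holds, there is equality if and only if almost every tangent space of $\LL$ is a coordinate subspace.\\
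ii) If $\alpha\in(0,2)$ and {\bf V} holds, then
$$\pi(u)\sim\mathcal K\,|\LL|\,\Ha^k\,u^{2k/\alpha}\Psi(u),\qquad\text{with }\ e^{-(n-k)/\alpha}\le\mathcal K\le C_\alpha^{\,n-k}.$$
\end{theo}

\section{Applications}

Let $B_{\alpha,1},\dots,B_{\alpha,n}$, $n\ge2$, be independent fBms, and put
$$X_n(t)=\sum_{i=1}^nB_{\alpha,i}(t_i),\qquad E_{\alpha,n}=\Big\{t\in\R^n:\sum_{i=1}^n|t_i|^\alpha\le1\Big\}.$$
The case $n=2$ was studied in Proposition 4.2 of \cite{Liu}. The next two results determine the constants up to factors that do not depend on $n$. In both, $n$ is fixed and $u\to\infty$.

\begin{prop}\label{app1}
If $\alpha\in(1,2)$, then for some $\mathcal K_{\alpha,n}\in[e^{-1/\alpha},C_\alpha]$,
$$\pk{\sup_{t\in E_{\alpha,n}}X_n(t)>u}\sim\mathcal K_{\alpha,n}\,|\partial E_{\alpha,n}|\,\big(2^{-1/\alpha}\Ha u^{2/\alpha}\big)^{n-1}\Psi(u).$$
\end{prop}

\begin{prop}\label{app2}
If $\alpha=1$, then the supremum over the boundary satisfies
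$$\pk{\sup_{t\in\partial E_{1,n}}X_n(t)>u}\sim R_1(V_n)\frac{2\sqrt n}{(n-1)!}\,u^{2n-2}\Psi(u),\qquad 1<R_1(V_n)\le4 .$$
\end{prop}

\section{Proofs}

Below, $N$ is a standard normal variable with distribution function $\Phi$ and density $\varphi$. The letter $K$ stands for positive constants, not always the same. In the proof of Theorem \ref{Th2} and its lemmas they depend only on $\alpha$. Let $P$ be the orthogonal projection onto $F=V^\perp$, let $Y=(Y_1,\dots,Y_n)$ be a standard Gaussian vector of $F$, and put $c_i=|Pe_i|^2=\operatorname{Var}Y_i$. We have
\begin{equation}\label{lev}
\sum_ic_i=m,\qquad\sum_{I\ni i}d_I^2=1-c_i ,
\end{equation}
where the second identity follows from the Cauchy--Binet formula.

Let $\mathcal W$ be the set of continuous $w:\R\to\R$ with $w(t)/|t|^\alpha\to-1$ as $|t|\to\infty$. Almost surely, $W$ belongs to $\mathcal W$ and has a unique maximizer. The proof of Theorem 14 in \cite{KSH} provides a constant $c>0$ and a random function $g$ such that, for all measurable $\Gamma\ge0$,
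\begin{equation}\label{mmm}
\int_0^\infty\E\,\Gamma(ve^W)\frac{dv}{v^2}=c\int_\R\int_0^\infty\E\,\Gamma(vg(\cdot-x))\frac{dv}{v^2}\,dx .
\end{equation}
Here $g$ is the path $e^W$ seen from its top, under an equivalent measure. Thus $\log g\in\mathcal W$ and $g(t)<g(0)=1$ for $t\ne0$. By time reversal, $g(-\,\cdot)$ has the same law as $g$. If $\Gamma$ is homogeneous of degree one, then \eqref{mmm} applied to $1\{\Gamma>1\}$ gives
\begin{equation}\label{hom}
\E\,\Gamma(e^W)=c\int_\R\E\,\Gamma(g(\cdot-x))\,dx .
\end{equation}
Let $g_1,\dots,g_n$ be independent copies of $g$, and put
$$\bg(t)=\prod_{i=1}^ng_i(t_i),\qquad a(t)=\Ha\int_{-\infty}^tg(s)\,ds .$$
Call a measurable map $\vartheta:\mathcal W\to\R$ \emph{equivariant} if $\vartheta(w(\cdot-x)+y)=\vartheta(w)+x$ for all $x,y\in\R$.

\begin{lem}\label{rep}
We have $c=\Ha$, $\E a(\infty)=1$, and
\begin{equation}\label{proj}
R_\alpha(V)=\Ha^m\,\E\int_F\ \sup_{t:\,Pt=z}\bg(t)\,dz .
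\end{equation}
If $\vartheta$ is equivariant and $\vartheta^*=\vartheta(\log g)$, then $\vartheta(W)$ has the continuous density $x\mapsto\Ha\E g(\vartheta^*-x)$, and $\pk{\vartheta(W)>0}=\E a(\vartheta^*)$.
\end{lem}

\begin{proof}
For continuous $f\ge0$ on $V$, put $\|f\|_S=S^{-k}\int_V\sup_{SQ-x}f\,dx$. Covering $SQ$ by translates of $Q$ gives $\|f\|_S\le2^k\|f\|_1$ for $S\ge1$. If $f$ has compact support, then $\|f\|_S\to\sup f$. By truncation, the same holds whenever $\|f\|_1<\infty$. Applying \eqref{hom} in each coordinate, we get
$$S^{-k}\E\sup_{t\in SQ}e^{\sum_iW_i(t_i)}=c^n\,\E\int_F\|\bg(z+\cdot)\|_S\,dz .$$
This is finite for $S=1$, so dominated convergence applies as $S\to\infty$. The same computation with $n=k=1$ shows that $c=\Ha$, and \eqref{proj} follows. For the remaining claims, use \eqref{hom} with $\Gamma(f)=f(0)$ and with $\Gamma(f)=f(0)1\{\vartheta(\log f)\in A\}$, for Borel sets $A$.
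\end{proof}

Put $g(\pm\infty)=0$ and define
$$G(\lambda)=\E\max_{t\in[-\infty,\infty]}\big(g(t)-\lambda a(t)\big),\qquad J(p)=\inf_{\lambda\in\R}\big(G(\lambda)+\lambda p\big),\qquad j(y)=J(\Phi(y)).$$
The function $G$ is convex, $G(0)=1$, and $G(\lambda)\ge\max(0,-\lambda)$. Time reversal gives $G(-\lambda)=G(\lambda)+\lambda$. Hence $J:[0,1]\to[0,1]$ is concave and $J(p)=J(1-p)$. It follows that $j$ is continuous, even, and nonincreasing in $|y|$. Both lower bounds rest on the next lemma.

\begin{lem}\label{transport}
For every subspace $V$,
$$R_\alpha(V)\ge\sum_Id_I^2\;\E\prod_{i\in I}j(Y_i)e^{Y_i^2/2}.$$
\end{lem}

\begin{proof}
We first construct a random nondecreasing function $\tau:\R\to[-\infty,\infty]$ with
\begin{equation}\label{tau}
\E a(\tau(y))=\Phi(y),\qquad \E g(\tau(y))=j(y).
\end{equation}
Let $\tau_\lambda^-\le\tau_\lambda^+$ be the smallest and largest maximizers of $g-\lambda a$. Since $a$ is strictly increasing, $\tau^+_\lambda\le\tau^-_{\lambda'}$ for $\lambda>\lambda'$. By dominated convergence, the right and left derivatives of $G$ are $-\E a(\tau^-_\lambda)$ and $-\E a(\tau_\lambda^+)$. The function $G(\lambda)+\lambda\Phi(y)$ tends to infinity with $|\lambda|$. Its smallest minimizer $\lambda(y)$ is nonincreasing in $y$, and
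$$\E a(\tau^-_{\lambda(y)})\le\Phi(y)\le\E a(\tau^+_{\lambda(y)}).$$
Take one uniform variable $U$ on $(0,1)$, independent of $g$. Set $\tau(y)=\tau^+_{\lambda(y)}$ if $U<p(y)$, and $\tau(y)=\tau^-_{\lambda(y)}$ otherwise, where $p(y)\in[0,1]$ is the smallest number for which the first identity in \eqref{tau} holds. The function $p$ is increasing on each interval where $\lambda(y)$ is constant, so $\tau$ is nondecreasing. Also $\E g(\tau(y))=G(\lambda(y))+\lambda(y)\Phi(y)=j(y)$. As $\Phi$ is continuous, \eqref{tau} shows that $\tau$ is almost surely continuous at each fixed $y$.

Next we smooth $\tau$. Truncate it to $[-1/\ep,1/\ep]$, convolve with a smooth probability density supported in $[-\ep,\ep]$, and add $\ep y$. The resulting function $\tau_\ep$ is smooth, has positive derivative, and satisfies $\tau_\ep(y_\ep)\to\tau(y)$ almost surely whenever $y_\ep\to y$. Therefore $j_\ep(y):=\E g(\tau_\ep(y))$ converges locally uniformly to $j$. Moreover, the distribution functions $\E a(\tau_\ep(y))$ converge to $\Phi$. Their densities are
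$$\varphi_\ep(y)=\Ha\,\E\big[g(\tau_\ep(y))\tau_\ep'(y)\big].$$

Take independent copies $(g_i,\tau_{\ep,i})$ and define $\Theta:F\to F$ by
$$\Theta(y)=P\big(\tau_{\ep,1}(y_1),\dots,\tau_{\ep,n}(y_n)\big).$$
This map is injective, because $\langle\Theta(y)-\Theta(y'),y-y'\rangle>0$ for $y\ne y'$. Complementary minors of an orthogonal matrix have equal absolute values. So, by the Cauchy--Binet formula, the Jacobian of $\Theta$ is $\sum_Id_I^2\prod_{i\notin I}\tau_{\ep,i}'(y_i)$. At $z=\Theta(y)$ the supremum in \eqref{proj} is at least $\prod_ig_i(\tau_{\ep,i}(y_i))$. Changing variables and using independence, we obtain
$$R_\alpha(V)\ge\sum_Id_I^2\int_F\prod_{i\in I}j_\ep(y_i)\prod_{i\notin I}\varphi_\ep(y_i)\,dy .$$
If $d_I\ne0$, then $(y_i)_{i\notin I}$ are linear coordinates on $F$. Since $0\le j_\ep\le1$, weak convergence lets us replace $j_\ep,\varphi_\ep$ by $j,\varphi$ in the limit. Finally,
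$\prod_{i\notin I}\varphi(y_i)=(2\pi)^{-m/2}e^{-|y|^2/2}\prod_{i\in I}e^{y_i^2/2}$, which gives the claim.
\end{proof}

\begin{lem}\label{brown}
If $\alpha=1$, then $G(\lambda)=\lambda/(e^\lambda-1)$ for $\lambda\neq0$. Moreover, $j(0)=1$ and $j(y)>e^{-y^2/2}$ for $y\ne0$.
\end{lem}

\begin{proof}
Since $G(-\lambda)=G(\lambda)+\lambda$, it suffices to compute $G$ for $\lambda>0$. For $0<\ep<1$ put
$$\Lambda_s(f)=\sup_{t\ge s}\Big(f(t)-\lambda\int_s^tf\Big),\qquad T_\ep(f)=\inf\{t\in\R:f(t)\ge\ep\}.$$
We have $\Lambda_0(\ep e^W)>1$ if and only if the process
$$Z(t)=\frac{\ep e^{W(t)}}{1+\lambda\int_0^t\ep e^{W(s)}ds},\qquad t\ge0,$$
exceeds $1$. By It\^o's formula, $dZ=\sqrt2Z\,dB_1-\lambda Z^2dt$, so $e^{\lambda Z}$ is a local martingale. As $Z(t)\to0$, optional stopping gives
$$h(\ep):=\pk{\Lambda_0(\ep e^W)>1}=\frac{e^{\lambda\ep}-1}{e^\lambda-1}.$$
For $\Gamma=1\{0<T_\ep\le1\}$, both sides of \eqref{mmm} equal $1/\ep$. Now take $\Gamma=1\{0<T_\ep\le1,\ \Lambda_{T_\ep}>1\}$. On the left, condition on $(W(t))_{t\le0}$ and use the strong Markov property at $T_\ep$. This yields
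$$\frac{h(\ep)}{\ep}=\int_1^\infty\pk{\Lambda_{T_\ep}(vg)>1}\frac{dv}{v^2}.$$
As $\ep\to0$, we have $T_\ep(vg)\to-\infty$ and $\Lambda_{T_\ep}(vg)\to v\max(g-\lambda a)$. The last maximum lies in $[0,1]$, so the integral tends to $G(\lambda)$. This proves the formula for $G$.

We claim that
\begin{equation}\label{comp}
G(\lambda)>\E(\sqrt{2\pi}N-\lambda)_+,\qquad\lambda\ne0 .
\end{equation}
After adding $\lambda/2$ to both sides and putting $x=|\lambda|/2$, this becomes $x\coth x>\psi(x)$, where $\psi(x)=\E|\sqrt{\pi/2}\,N-x|$. The function $\Delta(x)=\coth x-\psi(x)/x$ tends to $0$ both at $0$ and at $\infty$. Since $\psi(x)-x\psi'(x)=e^{-x^2/\pi}$,
$$\Delta'(x)=\frac{e^{-x^2/\pi}}{x^2}-\frac1{\sinh^2x}.$$
Thus $\Delta'(x)>0$ if and only if $1/\pi$ is smaller than
$$\frac2{x^2}\log\frac{\sinh x}x=\sum_{l\ge1}\frac2{x^2}\log\Big(1+\frac{x^2}{\pi^2l^2}\Big).$$
This function decreases strictly from $1/3$ to $0$. As $\pi>3$, the function $\Delta$ first increases and then decreases. So it is positive, and \eqref{comp} follows.

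Finally, $G'(0)=-1/2$ gives $j(0)=1$, and shows that $\lambda=\lambda(y)\ne0$ for $y\ne0$. For such $y$,
$$j(y)=G(\lambda)+\lambda\Phi(y)>\E\big[(\sqrt{2\pi}N-\lambda)1\{N>-y\}\big]+\lambda\Phi(y)=e^{-y^2/2}.$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Th1}]
i) Lemmas \ref{transport} and \ref{brown} give $R_1(V)\ge\sum_Id_I^2=1$. For a coordinate subspace, the supremum in \eqref{defR} factorizes and equality holds. For any other $V$, some $c_i$ lies in $(0,1)$. Then $Y_i\ne0$ almost surely, and by \eqref{lev} there is $I\ni i$ with $d_I>0$. Hence the inequality is strict.

ii) For $|\lambda|<1$, the smallest maximizer of $w(t)+\lambda t$ is an equivariant function of $w$. Denote its value at $w=\log g$ by $t_\lambda$. By Lemma \ref{rep}, $\E g(t_\lambda)$ is the density at $0$ of the maximizer of $\xi(t)=W(t)+\lambda t$.

The variables $\sup_{t\le0}\xi(t)$ and $\sup_{t\ge\delta}(\xi(t)-\xi(\delta))$ are exponential with rates $1+\lambda$ and $1-\lambda$. They are independent of each other and of the path on $[0,\delta]$. So, with $M=\max_{[0,\delta]}\xi$, the maximizer lies in $[0,\delta]$ with probability
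$$\E\big[(1-e^{-(1+\lambda)M})(1-e^{-(1-\lambda)(M-\xi(\delta))})\big]\sim(1-\lambda^2)\,\kappa\,\delta,\qquad\delta\to0 .$$
By Brownian scaling, $\kappa$ does not depend on $\lambda$. The case $\lambda=0$ shows that $\kappa=1$. Therefore
\begin{equation}\label{slope}
\E g(t_\lambda)=1-\lambda^2 .
\end{equation}

Let $\theta_0=1/\max_i|b_i|$. For $0\le\theta<\theta_0$, let $\psi(\theta)$ now denote the maximum of $\log\bg(t)+\theta\langle b,t\rangle$. It is attained at the point $t(\theta)$ whose $i$th coordinate is $t_{\theta b_i}$, computed from $g_i$. Put
$$z(\theta)=\langle b,t(\theta)\rangle\ge0,\qquad\omega(z)=\sup_{0\le\theta<\theta_0}(\theta z-\psi(\theta)).$$
Then $\omega$ is convex, $\omega(0)=0$, and $\sup_{\langle b,t\rangle=z}\bg(t)\le e^{-\omega(z)}$. Also $e^{-\omega(z(\theta))}=\bg(t(\theta))$, and $\theta$ is a subgradient of $\omega$ at $z(\theta)$. Since $z(\theta)\to0$ as $\theta\downarrow0$, the right derivative $\omega'$ is positive on $(0,\infty)$. Writing $1=\omega'(z)\int_{\omega'(z)}^\infty\theta^{-2}d\theta$, we get
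$$\int_0^\infty e^{-\omega(z)}dz=\int_0^\infty\int_{\{z>0:\,\omega'(z)<\theta\}}\omega'e^{-\omega}\,dz\,\frac{d\theta}{\theta^2}\le\int_0^{\theta_0}\big(1-\bg(t(\theta))\big)\frac{d\theta}{\theta^2}+\int_{\theta_0}^\infty\frac{d\theta}{\theta^2}.$$
Take expectations, use \eqref{slope}, and treat $z<0$ by symmetry. By \eqref{proj}, this gives the first inequality in \eqref{four}. The second follows from $\prod_i(1-\theta^2b_i^2)_+\ge(1-\theta^2)_+$.
\end{proof}

For general $\alpha$ we have no formula for $j$. Gaussian isoperimetry gives a substitute.

\begin{lem}\label{iso}
For all $\ep\ge0$ we have $\E j(\ep N)\ge(1+\ep^2)^{-1/\alpha}$.
\end{lem}

\begin{proof}
By continuity we may take $\ep>0$. Every random time $\vartheta^*$ satisfies $\E g(\vartheta^*)\le J(\E a(\vartheta^*))$, by the definition of $J$. So Lemma \ref{rep} shows that, for equivariant $\vartheta$, the density of $\vartheta(W)$ at $0$ is at most $\Ha J(\pk{\vartheta(W)>0})$. For the maximizer of $W$ this density equals $\Ha$.

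Let $B'$ be an independent copy of $B_\alpha$. For $w\in\mathcal W$, let $\hat t(w)$ be the smallest maximizer of $w+\ep\sqrt2B'$. Put
$$\vartheta_s(w)=\inf\big\{t:\pk{\hat t(w)\le t}\ge\Phi(s)\big\},\qquad S(w)=\Phi^{-1}\big(\pk{\hat t(w)\le0}\big),$$
where the probabilities refer to $B'$. Each $\vartheta_s$ is equivariant, because $B'$ has stationary increments. Also $\vartheta_s(w)>0$ if and only if $S(w)<s$.

The variable $\hat t(W)$ has the law of $\vartheta_N(W)$, with $N$ independent of $W$. By self-similarity, it also has the law of $(1+\ep^2)^{1/\alpha}$ times the maximizer of $W$. Comparing the continuous densities at $0$, we find
\begin{equation}\label{mix}
(1+\ep^2)^{-1/\alpha}\le\int_\R J\big(\pk{S(W)<s}\big)\varphi(s)\,ds .
\end{equation}
By the shift inequality in {\bf A2}, $S(w+h)\le S(w)+\|h\|/\ep$ for $h$ in the Cameron--Martin space of $\sqrt2B_\alpha$. The maximizer of $W+\ep\sqrt2B'$ is almost surely unique and nonzero, so time reversal shows that $S(W)$ is symmetric. The isoperimetric inequality in {\bf A2} now gives $\pk{S(W)<s}\ge\Phi(\ep s)$ for $s>0$. By symmetry, the reverse inequality holds for $s<0$. In both cases $J(\pk{S(W)<s})\le j(\ep s)$, and \eqref{mix} gives the claim.
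\end{proof}

For the upper bound we need to know that $g$ rarely comes close to $1$ away from the origin.

\begin{lem}\label{ties}
Let $\alpha\in(0,2)$. For $T\ge1$ and $|\lambda|\le1/T$,
$$\sum_{l\in\mathbb Z}\E\max_{|t-2lT|\le T}g(t)e^{\lambda(t-2lT)}\le\exp\big(K\lambda^2+KT^{-4}\big).$$
\end{lem}

\begin{proof}
Let $D_s=\min_{s\le|t|\le2s}(-\log g(t))$. We first show that
\begin{align}
\pk{D_s\le v}&\le Kv\,s^{-1-\alpha/2}e^{-s^\alpha/K},&&s>0,\ 0\le v\le1,\label{near}\\
\E e^{-D_s}&\le Ke^{-s^\alpha/K},&&s\ge1.\label{far}
\end{align}
By symmetry we may restrict the minimum to $t\in[s,2s]$. Put
$$\rho=\min(s/2,1),\qquad L=\tfrac12(s/2)^\alpha,\qquad M_1=\max_{[-\rho,0]}W\ge0,\qquad M_2=\max_{[s/2,2s]}W .$$
Let $\chi\ge0$ be nonincreasing, and let $t_f$ denote the maximizer of $f$. Apply \eqref{hom} to
$$\Gamma(f)=f(t_f)\,1\{t_f\in[-\rho,0]\}\,\chi\Big(\log f(t_f)-\max_{t_f+[s,2s]}\log f\Big).$$
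This gives
\begin{equation}\label{palm}
\Ha\,\rho\,\E\chi(D_s)\le\E\big[e^{M_1}\chi(M_1-M_2)1\{M_2\le M_1\}\big].
\end{equation}

Fix a smooth $h$ supported in $(0,3)$ and equal to $1$ on $[1/2,2]$. Since $\alpha<2$, the spectral representation of fBm shows that $h$ lies in its Cameron--Martin space. By self-similarity we may write $W=W^\perp+s^{\alpha/2}\zeta h(\cdot/s)$. Here $\zeta$ is a centered normal variable, independent of $W^\perp$, whose variance is positive and does not depend on $s$. Then $M_1$ is a function of $W^\perp$, and $M_2=M_2^\perp+s^{\alpha/2}\zeta$ with $M_2^\perp=\max_{[s/2,2s]}W^\perp$.

The drift on $[s/2,2s]$ is at most $-2L$. So, by scaling and the Borell--TIS inequality, each of $M_2$ and $M_2^\perp$ exceeds $-L$ with probability at most $Ke^{-s^\alpha/K}$. Also $\E e^{2M_1}\le K$.

For $\chi(x)=e^{-x}$, the right side of \eqref{palm} is at most $e^{-L}+\E[e^{M_1}1\{M_2>-L\}]$. The Cauchy--Schwarz inequality gives \eqref{far}.

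For $\chi(x)=1\{x\le v\}$, condition on $W^\perp$. Then $s^{\alpha/2}\zeta$ must lie in $[M_1-M_2^\perp-v,\,M_1-M_2^\perp]$, which has probability at most $Kvs^{-\alpha/2}$. If $L\ge2$ and $M_2^\perp\le-L$, this interval lies in $[L/2,\infty)$, and we gain a factor $e^{-s^\alpha/K}$. On $\{M_2^\perp>-L\}$, the Cauchy--Schwarz inequality supplies such a factor. For $L<2$ it can be absorbed into $K$. Dividing by $\rho$ proves \eqref{near}.

Now let $\psi=\max_{|t|\le T}(\log g(t)+\lambda t)$, which lies in $[0,1]$, and put $v_s=\min(2s|\lambda|,1)$. By \eqref{near},
$$\E\psi\le\sum_{s\in2^{\mathbb Z}}v_s\pk{D_s\le v_s}\le K\lambda^2\sum_{s\in2^{\mathbb Z}}s^{1-\alpha/2}e^{-s^\alpha/K}\le K\lambda^2 .$$
So the term $l=0$ in the lemma is $\E e^\psi\le1+K\lambda^2$. In the other terms $e^{\lambda(t-2lT)}\le e$, and by \eqref{far} they add up to at most $K\sum_{l\ge1}e^{-(lT)^\alpha/K}\le KT^{-4}$.
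\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Th2}]
\underline{Lower bound.} In Lemma \ref{transport}, drop the factors $e^{Y_i^2/2}$. Then apply \v Sid\'ak's inequality {\bf A1}, Lemma \ref{iso} and Jensen's inequality. By \eqref{lev},
$$R_\alpha(V)\ge\sum_Id_I^2\prod_{i\in I}(1+c_i)^{-1/\alpha}\ge\exp\Big(-\frac1\alpha\sum_ic_i(1-c_i)\Big).$$
It remains to note that $\sum_ic_i(1-c_i)\le m-m^2/n=km/n$.

\underline{Upper bound.} Coordinates with $c_i=0$ do not affect \eqref{proj}, so we may assume that all $c_i>0$. Put
$$T_i=c_i^{-1/4},\qquad\mathcal C=\{\theta\in F:|\theta_i|\le1/T_i\text{ for all }i\}.$$
Cover $\R^n$ by the boxes with centers $t^l=(2l_iT_i)_{i\le n}$, $l\in\mathbb Z^n$, and half-sides $T_i$. If $t$ lies in box $l$ and $Pt=Pt^l+z$, then for every $\theta\in\mathcal C$,
$$\bg(t)\le e^{-\langle\theta,z\rangle}\prod_i\ \max_{|s-t^l_i|\le T_i}g_i(s)e^{\theta_i(s-t_i^l)} .$$
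Bound the supremum in \eqref{proj} by the sum of the suprema over the boxes, and translate the $l$th integral by $Pt^l$. For fixed $z$, sum over $l$, apply Lemma \ref{ties}, and then optimize over $\theta$. Since $\sum_iT_i^{-4}=m$, we get, for a fixed $K\ge2$,
$$R_\alpha(V)\le\Ha^me^{Km}\int_F\exp\Big(-\sup_{\theta\in\mathcal C}\big(\langle\theta,z\rangle-K|\theta|^2\big)\Big)dz\le\frac{(2\pi\Ha e^K)^m}{\int_{\mathcal C}e^{-K|\theta|^2}d\theta}.$$
The last step is {\bf A3}. By {\bf A1} and Markov's inequality for $N^4$,
$$\Big(\frac K\pi\Big)^{m/2}\int_{\mathcal C}e^{-K|\theta|^2}d\theta\ge\prod_i\pk{|N|\le\sqrt{2K}c_i^{-1/4}}\ge\prod_i\Big(1-\frac{c_i}2\Big)\ge2^{-m}.$$
The upper bound follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{tail}]
Put $q=u^{-2/\alpha}$ and $\Theta(u)=q^{-k}\Psi(u)$. We first treat the supremum over $\LL$. If $\phi$ is one of the embeddings in {\bf S}, then $X\circ\phi$ satisfies {\bf A4} in the interior of its simplex, with $C_x(h)=\sum_i|(D\phi(x)h)_i|^\alpha$. By \eqref{defR},
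$$\Lambda(x)=\Ha^kR_\alpha(T_{\phi(x)}\LL)\sqrt{\det\big(D\phi(x)^\top D\phi(x)\big)} .$$
Shrink each simplex about its center by the factor $1-\delta$, and apply {\bf A4} to it. The images of the smaller simplices are disjoint compact sets. By {\bf C} and the Borell--TIS inequality for $X(s)+X(t)$, a joint excursion on two of them has probability $o(\Psi(u))$. For large $u$, the rest of $\LL$ is covered by $K\delta q^{-k}$ sets of diameter $q$. By \eqref{loc1} it contributes at most $K\delta\Theta(u)$. Letting $\delta\to0$ gives the claimed asymptotics for $\pk{\sup_\LL X>u}$.

It remains to show that $\pk{\sup_EX>u\ge\sup_\LL X}=o(\Theta(u))$. Fix small $\delta,\ep>0$ and split $E$ into three parts.

The points with $\ell(t)\ge\ep$ contribute $o(\Psi(u))$, by the Borell--TIS inequality.

For the points with $\ell(t)\le\delta q$, cover $\LL$ by $Kq^{-k}$ subsets of diameter at most $q$. Apply \eqref{loc2} to each subset and its $\delta q$-neighborhood in $E$. The contribution is at most $K(\omega(\delta)+o(1))\Theta(u)$.

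For the remaining points, put $L_\ep=\inf_{0<\ell(t)<\ep}(1-\sigma(t))/\ell(t)^\alpha$. Those with $2^l\delta q<\ell(t)\le2^{l+1}\delta q$, $l\ge0$, are covered by $K2^{ln}q^{-k}$ sets of diameter $q$. They satisfy $u/\sigma(t)\ge u+L_\ep(2^l\delta)^\alpha/u$. By \eqref{loc1}, their total contribution is at most
$$K\Theta(u)\sum_{l\ge0}2^{ln}e^{-L_\ep(2^l\delta)^\alpha}.$$
By {\bf V}, $L_\ep\to\infty$ as $\ep\to0$. We conclude by letting $u\to\infty$, then $\ep\to0$, and then $\delta\to0$.
\end{proof}

\begin{proof}[\bf Proof of Propositions \ref{app1} and \ref{app2}]
Here $\sigma^2(t)=\sum_i|t_i|^\alpha$ and $\LL=\partial E_{\alpha,n}$. Radial projection of the facets of the cross-polytope verifies {\bf S}. Near $\LL$ the function $\sigma$ is Lipschitz, so
$$1-r(s,t)=\frac{\sum_i|s_i-t_i|^\alpha-(\sigma(s)-\sigma(t))^2}{2\sigma(s)\sigma(t)}\sim\frac12\sum_i|s_i-t_i|^\alpha,$$
with equality on $\LL$. Thus {\bf C} holds after multiplying the parameter by $2^{-1/\alpha}$. For $\alpha>1$, assumption {\bf V} holds because $1-\sigma(t)$ is of order $\ell(t)$. Theorem \ref{Th3} gives Proposition \ref{app1}.

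For $\alpha=1$ take $E=\LL$. It has $2^n$ facets, each of area $\sqrt n/(n-1)!$. Up to changes of sign of the coordinates, which preserve $R_1$, each facet is parallel to $V_n$. Proposition \ref{tail} and Theorem \ref{Th1} give Proposition \ref{app2}.
\end{proof}

\section{Appendix}

We list the known results used above.

\medskip
\noindent{\bf A1} (\v Sid\'ak \cite{Sid}). If $Y$ is a centered Gaussian vector and the functions $f_i\ge0$ are even and nonincreasing on $[0,\infty)$, then $\E\prod_if_i(Y_i)\ge\prod_i\E f_i(Y_i)$.

\smallskip
\noindent{\bf A2} (shift and isoperimetric inequalities \cite{KL,Bor}). Let $\gamma$ be a Gaussian measure on $C(\R)$, with Cameron--Martin norm $\|\cdot\|$ and unit ball $\mathcal U$. If $A,A'$ are Borel sets with $A'\supset A+\rho\,\mathcal U$, then
$$\Phi^{-1}(\gamma(A+h))\le\Phi^{-1}(\gamma(A))+\|h\|,\qquad\Phi^{-1}(\gamma(A'))\ge\Phi^{-1}(\gamma(A))+\rho .$$

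\smallskip
\noindent{\bf A3} (Ball's functional Santal\'o inequality, see \cite{AKM}). Let $\phi:\R^m\to(-\infty,\infty]$ be even and convex, with $0<\int e^{-\phi}<\infty$ and Legendre transform $\phi^*$. Then $\int e^{-\phi}\int e^{-\phi^*}\le(2\pi)^m$.

\smallskip
\noindent{\bf A4} (\cite{CL,MP}, in the form of \cite[Theorem 5]{Kab}). Let $\xi$ be a continuous centered Gaussian field of unit variance on an open set in $\R^k$, with correlation $r<1$ off the diagonal. Suppose that $1-r(x,x+h)\sim C_x(h)$ as $h\to0$, locally uniformly in $x$. Here $C_x(h)$ is jointly continuous, homogeneous of degree $\alpha$ in $h$, and positive for $h\ne0$. Then, for every compact subset $A$ of positive Jordan measure,
$$\pk{\sup_A\xi>u}\sim\int_A\Lambda(x)dx\;u^{2k/\alpha}\Psi(u),\qquad\Lambda(x)=\lim_{S\to\infty}S^{-k}\E\sup_{[0,S]^k}e^{\eta_x}.$$
The Gaussian field $\eta_x$ has mean $-C_x(h)$ and covariance $C_x(h)+C_x(h')-C_x(h-h')$.

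\medskip
The last lemma is a version of the usual Pickands conditioning argument. Write $\overline X=X/\sigma$ and $q=u^{-2/\alpha}$.

\begin{lem}
Assume {\bf C}. Let $A\subset E$ have diameter at most $3q$ and lie in a sufficiently small fixed neighborhood of $\LL$. For large $u$, uniformly in $A$ and $x\ge0$,
\begin{equation}\label{loc1}
\pk{\sup_A\overline X>u+x/u}\le Ke^{-x}\Psi(u).
\end{equation}
If every point of $A$ is within distance $\delta q$ of a set $A'\subset A\cap\LL$, then, uniformly in $A$ and $A'$,
\begin{equation}\label{loc2}
\pk{\sup_A\overline X>u\ge\sup_{A'}\overline X}\le(\omega(\delta)+o(1))\Psi(u),\qquad\text{where }\lim_{\delta\to0}\omega(\delta)=0 .
\end{equation}
\end{lem}

\begin{proof}
Fix $t_0\in A$ and write $r_t=r(t,t_0)$. Put
$$\eta(t)=u\big(\overline X(t)-r_t\overline X(t_0)\big),\qquad M_A=\sup_{t\in A}\frac{\eta(t)-u^2(1-r_t)}{r_t}.$$
The field $\eta$ is independent of $\overline X(t_0)$ and vanishes at $t_0$. Its increments have variance at most $K|(s-t)/q|^\alpha$. Dudley's entropy bound and the Borell--TIS inequality give $\E e^{2M_A}\le K$. In the setting of \eqref{loc2} we also have $u^2(1-r_t)=\sum_i|(t-t_0)_i/q|^\alpha+o(1)$. So the same bounds show that $\E(M_A-M_{A'})^2\to0$ uniformly, as $u\to\infty$ and then $\delta\to0$.

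Now $\sup_A\overline X>u$ if and only if $\overline X(t_0)>u-M_A/u$, and likewise for $A'$. Also $\sup_A\overline X>u+x/u$ implies $\overline X(t_0)>u-(M_A-x)/u$. For $-\infty\le y'\le y$,
$$\Psi(u-y/u)-\Psi(u-y'/u)\le\frac{\varphi(u)}u\big(e^y-e^{y'}\big).$$
Taking $y=M_A-x$ and $y'=-\infty$ gives \eqref{loc1}. Taking $y=M_A$ and $y'=M_{A'}$, and using $e^y-e^{y'}\le e^y(y-y')$ with the Cauchy--Schwarz inequality, gives \eqref{loc2}.
\end{proof}

\end{document}
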